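# Minimax Estimation of a Matrix Multiplier under Unknown Forcing in Stochastic Differential Equations Driven by α-Stable Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** One trajectory of $dX_t=(\mu(t)+\Theta(t)X_t)dt+\epsilon\,dZ_t$ in $R^d$ is observed at $n$ equidistant times in $[0,1]$. The forcing $\mu$ and the matrix multiplier $\Theta$ are unknown functions. Under Brownian noise, $\Theta$ has no consistent estimator. We show that under $\alpha$-stable noise, $1<\alpha<2$, the whole matrix function can be estimated. We determine the minimax rate jointly in $n$ and $\epsilon$, and hence the exact condition for consistency. For a constant scalar multiplier and fixed $\epsilon$ we also obtain the exact minimax constant.

**Keywords and phrases:** Stochastic differential equation; Linear multiplier; Unknown forcing; Minimax rate; Exact constant; Stable Lévy process.

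AMS Subject classification (2020): Primary 62M09, 62C20; Secondary 60G52.

## 1. Introduction

Let $Z$ be an $R^d$-valued Lévy process with respect to a filtration $\{\mathcal F_t\}$. Its coordinates are independent, and each has at time one the stable law $S_\alpha(1,\beta,0)$ with characteristic function
$$\exp\{-|u|^\alpha(1-i\beta\,\mathrm{sgn}(u)\tan(\pi\alpha/2))\}.$$
We consider the equation
$$dX_t=(\mu(t)+\Theta(t)X_t)\,dt+\epsilon\,dZ_t,\qquad X_0=x_0,\quad 0\le t\le 1. \tag{1.1}$$
The numbers $1<\alpha<2$, $|\beta|\le1$ and $0<\epsilon\le1$ are known. The vector function $\mu$ and the $d\times d$ matrix function $\Theta$ are unknown. We wish to estimate $\Theta$ from $X_{i/n}$, $0\le i\le n$.

Prakasa Rao (2021) treated the case $d=1$, $\mu=0$ with a continuous record, using the kernel method of Kutoyants (1994). There the multiplier is the trend divided by the state. This route is closed when $d\ge2$ or $\mu$ is unknown, because the noise-free path $x$ determines only the vector $\mu(t)+\Theta(t)x_t$.

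Under Brownian noise the obstruction cannot be overcome. Take a constant matrix $\Theta$ and $\mu=-\Theta x_0$; for $d\ge2$ we may even arrange $\Theta\neq0$ and $\mu=0$. The law of $(X-x_0)/\epsilon$ is then free of $\epsilon$, and by Girsanov's theorem it is equivalent to the law of $Z$. So $\Theta$ cannot be consistently distinguished from zero, even with a continuous record.

Stable noise changes the answer. At a jump of $X$ the drift jumps by $\Theta(t)\Delta X_t$, while $\mu$ stays continuous, so each jump probes $\Theta(t)$ in one direction. Suppose that $\mu$ and $\Theta$ have Hölder smoothness $s$ and $\rho$, with $0<s\le\rho$. We prove that the minimax rate for $\Theta(t)$ is
$$r=\min\Big\{1,\ \big(\epsilon\, n^{s(2-\alpha)/\alpha}\big)^{-\frac{\alpha\rho}{(2s+1)(\alpha\rho+1)}}\Big\}. \tag{1.2}$$
For $d\ge2$ and $x_0\ne0$ the same rate, with $s=\rho$, is minimax when $\mu$ is known to vanish. Note that smaller noise makes the problem harder. For a constant scalar multiplier, a forcing in a Sobolev ball and fixed $\epsilon$, the rate is still nonparametric, and Section 6 gives the exact constant.

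Least squares estimation for stable Ornstein–Uhlenbeck processes is studied in Hu and Long (2009). Knight (1989) showed that robust estimators converge faster than least squares in random walks with infinite variance. On a fixed interval, Clément and Gloter (2015) proved local asymptotic mixed normality for a drift parameter at the rate $n^{1/2-1/\alpha}$. The closest work to ours is Masuda (2023), where the multiplier is a constant and the forcing is a linear combination of finitely many known functions. Kawamo and Masuda (2026) treat skewed noise, and Kulyk and Masuda (2026) treat nonlinear parametric drifts with locally stable noise. All these drift models are finite dimensional. For fixed $\epsilon$, the exponent in (1.2) tends to theirs as $s,\rho\to\infty$. Unknown trends and time-varying coefficients near a unit root are considered, under finite variance, by Otto (2021) and Andrews and Li (2024). We know of no earlier consistent estimator of $\Theta$ in (1.1).

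Our estimators borrow differencing from partially linear models (Yatchew (1997)), pre-averaging from Jacod et al. (2009), regression on jumps from Li, Todorov and Tauchen (2017), and discretized one-step updates from Le Cam and Yang (2000). The lower bounds use mixtures over the nuisance function, as in Robins et al. (2009), and a least favourable spectrum, as in Pinsker (1980). They also use the van Trees inequality (Gill and Levit (1995)) with data-dependent weights, an idea found in Bobrovsky, Mayer-Wolf and Zakai (1987). The main new step is a causal multiscale expansion by which a random forcing, chosen independently of the noise, imitates the feedback $\Theta(t)X_t$.

## 2. Lévy processes

Put $h=1/n$, $t_i=ih$, $\Delta_if=f(t_{i+1})-f(t_i)$ and
$$\xi_i=h^{-1/\alpha}\Delta_iZ,\qquad \lambda=h^{1-1/\alpha}.$$
Constants $c,C>0$ do not depend on $n$, $\epsilon$ or the unknown functions. The symbols $O_P$ and $o_P$ are uniform over the parameter class. In this section $d=1$; the results will be applied coordinatewise.

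For $\tau>0$ write $Z=M^\tau+A^\tau$, where $M^\tau$ and $A^\tau$ are the compensated sums of the jumps of modulus at most $\tau$ and greater than $\tau$. They are independent centred Lévy processes (Sato (1999)), and
$$E(M^\tau_t)^2\le Ct\tau^{2-\alpha},\qquad E\int_0^t|dA^\tau|\le Ct\tau^{1-\alpha}. \tag{2.1}$$
Let $Z^\tau$ be $Z$ with the jumps of modulus greater than $\tau$ deleted. It differs from $M^\tau$ by a linear function.

For a function $f$ on an interval $D$, define the seminorm
$$\operatorname{Osc}_\ell(f;D)=\Big(\sum_{k}\operatorname{osc}\big(f;[k\ell,(k+1)\ell]\cap D\big)^2\Big)^{1/2}.$$
We omit $D$ when it is the whole domain. Shifting the partition, or changing $\ell$ by a bounded factor, changes this seminorm by a bounded factor. It never exceeds the total variation.

**Lemma 2.1:** *Let $D\subset[0,1]$ be an interval.*

*(a) For all $\ell>0$, $E\operatorname{Osc}_\ell(M^\tau;D)^2\le C|D|\tau^{2-\alpha}$ and $E\operatorname{Osc}_\ell(Z;D)\le C|D|^{1/\alpha}$.*

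*(b) If $H$ is predictable and $|H|\le1$, then $E|\int_DH\,dZ|\le C|D|^{1/\alpha}$.*

*(c) Let $\nu_i$ be $\mathcal F_{t_{i+1}}$-measurable, with $|\nu_i|\le1$ and $E(\nu_i|\mathcal F_{t_i})=0$. Let $|a_{il}|\le1$ be constants that vanish unless $|i-l|\le m$ and $[t_l,t_{l+1}]\subset D$. Then*
$$E\Big|\sum_{i,l} a_{il}\nu_i\Delta_lM^\tau\Big|\le C\Big(\sqrt{m|D|\tau^{2-\alpha}}+\frac{|D|}{\lambda}\Big),\qquad E\Big|\sum_{i,l} a_{il}\nu_i\Delta_lZ\Big|\le C\Big(\sqrt m\,|D|^{1/\alpha}+\frac{|D|}{\lambda}\Big).$$

**Proof:** For (a) and (b), use (2.1), treating $M^\tau$ by Doob's inequality or the isometry and $A^\tau$ by its variation. For the statements about $Z$ take $\tau=|D|^{1/\alpha}$.

In (c), the terms $i=l$ contribute at most $C|D|/\lambda$, since $E|\Delta_lM^\tau|\le E|\Delta_lZ|=Ch^{1/\alpha}$. For $M^\tau$, the terms $i<l$ form a martingale in $l$, and the terms $i>l$ form a martingale in $i$. Both have variance at most $Cm|D|\tau^{2-\alpha}$. For $A^\tau$, independence when $i<l$ and conditioning on $\mathcal F_{t_{l+1}}$ when $i>l$ give
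$$E\Big|\Delta_lA^\tau\sum_{i\ne l}a_{il}\nu_i\Big|\le2\sqrt m\,E|\Delta_lA^\tau|.$$
Sum over $l$ and take $\tau=|D|^{1/\alpha}$. ∎

Let $p$ be the density of $\xi=\xi_0$, which is smooth and positive. Write $\mathcal H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

**Lemma 2.2:** *The Fisher information $I=\int p'^2/p$ is finite. For fixed $\tau$, the Fisher information $I_n$ of $h^{-1/\alpha}Z^\tau_h$ tends to $I$. For $1/2\le b\le2$, the laws of $\xi$ and $b\xi+u$ satisfy $\mathcal H^2\le C(u^2+|b-1|)$.*

**Proof:** The characteristic exponent of $M^1_1$ has polynomially bounded derivatives, and its real part is at most $-c|u|^\alpha$ for $|u|\ge1$. So the density $q$ of $M_1^1$ is a Schwartz function. With $q^*(x)=\sup_{|y-x|\le1}(q+|q''|)(y)$ we have
$$0\le q-t|q'|+t^2q^*/2,\qquad 0\le t\le1.$$
Taking $t=\sqrt{q/q^*}$ gives $q'^2/q\le9q^*/4$, which is integrable.

Now $p=q*\varrho$, where $\varrho$ is the law of $A^1_1$. By scaling, for large $n$ the density of $h^{-1/\alpha}Z_h^\tau$ is $p_n=q*\varrho_n$. Here $\varrho_n$ is the law of $A_1^1$ given that no jump exceeds $\tau h^{-1/\alpha}$ in modulus. Thus $\varrho_n\to\varrho$ in total variation, and eventually $\varrho_n\le2\varrho$. By the Cauchy–Schwarz inequality, $p_n'^2/p_n\le2(q'^2/q)*\varrho$. Dominated convergence gives $I_n\to I<\infty$.

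A shift by $u$ gives $\mathcal H^2\le Iu^2/8$. Since $\varrho$ has a first moment, $\int|(xp)'|<\infty$. Hence a change of scale costs at most $C|b-1|$ in total variation, and therefore in $\mathcal H^2$. ∎

## 3. Preliminaries

Let $\|f\|_\gamma$ be the Hölder norm of order $\gamma$: the sum of the supremum norms of the derivatives of order less than $\gamma$ and the Hölder constant, of exponent $\gamma+1-\lceil\gamma\rceil$, of the last of them. Let $\mathcal C(s,\rho,L)$ be the class of pairs $(\mu,\Theta)$ satisfying

$(A_1)$ $\quad\|\mu\|_s\le L$ and $\|\Theta\|_\rho\le L$, where $0<s\le\rho$.

We use the scales
$$\sigma=\epsilon/\lambda,\quad w=(\sigma^2h)^{1/(2s+1)},\quad v=w^s,\quad m=\lceil w/h\rceil,$$
$$\eta=v/\epsilon=\big(\epsilon n^{s(2-\alpha)/\alpha}\big)^{-1/(2s+1)},\qquad \varphi=\eta^{\alpha/(\alpha\rho+1)}.$$
Here $w$ is the bandwidth for measuring a jump of the drift, and $v$ is the accuracy of that measurement. The bandwidth for $\Theta$ is $\varphi$. We have
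$$w/h=(\sigma/v)^2=(\lambda\eta)^{-2},\qquad v=\epsilon\varphi^{\rho+1/\alpha}. \tag{3.1}$$
If $\eta\le1$, then also
$$r=\varphi^\rho,\qquad \sqrt h\le\eta\le r,\qquad m\ge\lambda^{-2},\qquad h\le w\le\varphi^{1+1/(\alpha\rho)}. \tag{3.2}$$

Let $x$ solve (1.1) with $\epsilon=0$. Put $g=\dot x$, $\zeta=(X-x)/\epsilon$, $\zeta^*=\sup|\zeta|$ and $Y_i=\Delta_iX/h$. For any function $f$, let $\bar f(t)=h^{-1}\int_t^{t+h}f$.

**Lemma 3.1:** *Under $(A_1)$ we have $\|x\|_{s+1}\le C$, $\zeta^*=O_P(1)$ and $\operatorname{Osc}_\ell(\zeta;D)=O_P(|D|^{1/\alpha})$. Moreover*
$$Y_i=V_i+\sigma\xi_i+\epsilon e_i,\qquad V_i=\bar g(t_i)+\epsilon\bar\Theta(t_i)\zeta_{t_i},\qquad \sum_i|e_i|^2=O_P(1). \tag{3.3}$$

**Proof:** The bound on $x$ follows by repeated use of $\dot x=\mu+\Theta x$. Since $d\zeta=\Theta\zeta\,dt+dZ$, Gronwall's lemma gives $\zeta^*\le C\sup|Z|$, and
$$\operatorname{Osc}_\ell(\zeta;D)\le\operatorname{Osc}_\ell(Z;D)+C\zeta^*|D|.$$
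Finally $e_i=h^{-1}\int_{t_i}^{t_{i+1}}\Theta(t)(\zeta_t-\zeta_{t_i})dt$, so $\sum|e_i|^2\le C\operatorname{Osc}_h(\zeta)^2$. Apply Lemma 2.1(a). ∎

Next we give the causal expansion. Let $B$ be the cardinal B-spline of order $N=\lceil s\rceil+2$ (Chui (1992)). It is nonnegative, of class $C^{N-2}$ and supported on $[0,N]$, and its integer translates sum to one. It satisfies
$$B(t)=\sum_{i=0}^Nb_iB(2t-i),\qquad b_i=2^{1-N}\binom Ni .$$
Fix a grid point $t_*$ and put
$$w_j=2^jmh,\quad t_{jl}=t_*+lw_j,\quad B_{jl}(t)=B\big((t-t_{jl})/w_j\big),\quad S_jf=\sum_lf(t_{jl})B_{jl}.$$

**Lemma 3.2:** *Let $w_J\le1$ and let $f$ be a bounded measurable function on $R$. Then*
$$S_0f=\sum_{j=0}^J\sum_l\delta_{jl}(f)B_{jl},$$
*where $\delta_{jl}(f)$ depends only on the values of $f$ at grid points not later than $t_{jl}$, and $\delta_{Jl}(f)=f(t_{Jl})$. We have*
$$\sum_l\delta_{jl}(f)^2\le C\operatorname{Osc}_{w_j}(f)^2\quad(j<J),\qquad \int(f-S_0f)^2\le Cw_0\operatorname{Osc}_{w_0}(f)^2.$$
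*If $|u_{jl}|\le\kappa$, then the function*
$$g_u=v\sum_{j=0}^J\sum_l2^{js/2}u_{jl}B_{jl} \tag{3.4}$$
*satisfies $\|g_u\|_s\le C\kappa$ and $\sup|g_u|\le C\kappa\sqrt v$.*

**Proof:** The refinement relation gives $S_jf-S_{j+1}f=\sum_l\delta_{jl}(f)B_{jl}$, with
$$\delta_{jl}(f)=f(t_{jl})-\sum_{i:\,0\le l-2i\le N}b_{l-2i}f(t_{j,2i}).$$
The weights in this sum add to one. So $|\delta_{jl}(f)|$ is at most the oscillation of $f$ on $[t_{jl}-Nw_j,t_{jl}]$. Likewise $|f-S_0f|(t)$ is at most its oscillation on $[t-Nw_0,t]$. Level $j$ of (3.4) has Hölder norm at most $C\kappa v2^{js/2}w_j^{-s}\le C\kappa2^{-js/2}$. The last bound follows from $2^{Js}\le1/v$. ∎

In (3.4) we keep only the finitely many splines whose support meets $(0,1)$. The next lemma is a discrete form of a standard Hellinger process bound (cf. Jacod and Shiryaev (2003), Chapter V).

**Lemma 3.3:** *Let $P$ and $Q$ be laws of a finite sequence, given by their successive conditional laws. Let $\Xi$ be the sum of the distances $\mathcal H^2$ between these conditional laws. For $0<\gamma<1$, the total variation distance between $P$ and $Q$ is at most $Q(\Xi>\gamma)+\sqrt{2\gamma}$.*

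**Proof:** Let $Q'$ follow the conditional laws of $Q$ until the running sum is about to exceed $\gamma$, and those of $P$ from then on. It is within $Q(\Xi>\gamma)$ of $Q$. Induction on the length of the sequence, using $(1-a)(1-b)\ge1-a-b$, gives $\mathcal H^2(P,Q')\le\gamma$. Hence $Q'$ is within $\sqrt{2\gamma}$ of $P$. ∎

## 4. Estimation of the Matrix Multiplier

Fix $t^\circ\in(0,1)$ and suppose that $\eta$ is small. Let $D=[t^\circ-\varphi,t^\circ+\varphi]$ and $k=\lceil\rho\rceil$. Choose $\psi\in C_c^\infty(R)$ such that $\tilde\psi(u)=E\psi(\xi+u)$ satisfies

$(A_2)$ $\quad|\tilde\psi(u)-u|\le C|u|^{k_0}$, where $k_0=1+\lceil\alpha/(\alpha-1)\rceil$.

Such a $\psi$ exists. Indeed $\tilde\psi^{(j)}(0)=(-1)^j\int\psi p^{(j)}$, and Fourier transformation shows that the derivatives of $p$ are linearly independent.

We first remove the heavy tails. Let $c_q=(-1)^{q+1}\binom kq$ and let $\mathfrak m$ be the median of $\sum_{q=1}^kc_q\xi_q$. For $t_i\in D$ define, coordinatewise,
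$$\hat g_i=\operatorname*{median}_{km<l\le(k+1)m}\ \sum_{q=1}^kc_qY_{i-ql}-\sigma\mathfrak m,\qquad \tilde Y_i=\hat g_i+\sigma\psi\Big(\frac{Y_i-\hat g_i}{\sigma}\Big).$$

We then remove the trend. Fill $D$ with consecutive blocks of $(2k+1)m$ grid cells. If block $j$ starts at $t_{(j)}=i_jh$, put
$$\Psi_jy=\frac1m\sum_{i=0}^{m-1}\sum_{q=0}^{2k}(-1)^q\binom{2k}q\,y_{i_j+i+qm}.$$
We apply $\Psi_j$ to functions through their grid values. It annihilates polynomials of degree less than $2k$.

Finally we regress. Let $\Phi(t)$ be the vector with entries $((t-t^\circ)/\varphi)^q$, $0\le q<k$, and put
$$G_j=\Psi_j(\Phi\otimes X),\qquad \hat\Pi=\Big(\sum_j(\Psi_j\tilde Y)G_j^\top\Big)\Big(\sum_jG_jG_j^\top\Big)^{-1}.$$
The estimator $\hat\Theta(t^\circ)$ is the first $d\times d$ block of $\hat\Pi$. We set it to zero if the inverse does not exist.

**Theorem 4.1:** *Suppose that $(A_2)$ holds. For every compact $\mathcal T\subset(0,1)$,*
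$$\lim_{K\to\infty}\limsup_{\eta\to0}\ \sup_{\mathcal C(s,\rho,L)}\ \sup_{t^\circ\in\mathcal T}P\big(|\hat\Theta(t^\circ)-\Theta(t^\circ)|>Kr\big)=0.$$
*Here $n$ and $\epsilon\in(0,1]$ may vary in any way such that $\eta\to0$.*

**Theorem 4.2:** *(i) For every $t^\circ\in(0,1)$ there is $c>0$ such that, for all $n\ge1$, all $0<\epsilon\le1$ and all estimators $T$,*
$$\sup_{\mathcal C(s,\rho,L)}P\big(|T-\Theta(t^\circ)|\ge cr\big)\ge c.$$
*(ii) If $d\ge2$, $x_0\ne0$ and $s=\rho$, the same holds with the supremum restricted to $\mu=0$.*

**Theorem 4.3:** *In either setting of Theorem 4.2, a uniformly consistent estimator of $\Theta(t^\circ)$ exists along $(n,\epsilon_n)$ if and only if $\epsilon_nn^{s(2-\alpha)/\alpha}\to\infty$. For fixed $\epsilon$, the continuous record of $X$ determines the whole function $\Theta$ almost surely.*

## 5. Proofs of Theorems

**Proof of Theorem 4.1:** By (3.2), $\eta\to0$ implies $n\to\infty$ and $w/\varphi\to0$.

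*Step 1: the transformed data.* The integers $ql$ used in $\hat g_i$ are distinct. A $k$-th difference of $\bar g$ with step $O(w)$ is $O(v)$. Hence
$$\sum_qc_qY_{i-ql}=\bar g(t_i)+\sigma\sum_qc_q\xi_{i-ql}+O(v+\epsilon\zeta^*).$$
As $l$ varies, the $m$ sums on the right are independent and have a common positive continuous density. By Hoeffding's inequality and a union bound over $i$, all their sample medians lie within $C\sqrt{\log n/m}$ of $\mathfrak m$ with probability tending to one. So the $\mathcal F_{t_i}$-measurable variables $z_i=(V_i-\hat g_i)/\sigma$ satisfy $\max|z_i|=O_P(\lambda\sqrt{\log n})$.

Put $\nu_i=\psi(\xi_i+z_i)-\tilde\psi(z_i)$. These are bounded martingale differences. From (3.3) and $(A_2)$,
$$\tilde Y_i=V_i+\sigma\nu_i+\epsilon\tilde e_i,\qquad \sum|\tilde e_i|^2\le C\sum|e_i|^2+Cn\lambda^{-2}\max|z_i|^{2k_0}=O_P(1). \tag{5.1}$$

*Step 2: the design.* On a block, $x$ is within $Cw^{s+1}\le C\epsilon w$ of a polynomial of degree at most $k$. The product of this polynomial with $\Phi$ is annihilated by $\Psi_j$, and so is $\Phi\otimes\zeta_{t_{(j)}}$. Therefore
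$$G_j=\epsilon\tilde G_j+O\big(\epsilon w(1+\zeta^*)\big),\qquad \tilde G_j=\Psi_j\big(\Phi\otimes(Z-Z_{t_{(j)}})\big). \tag{5.2}$$
The entries of $\tilde G_j$ are sums of the increments of $Z$ in block $j$, with bounded deterministic weights. The number of blocks is of order $\varphi/w$. So Lemma 2.1(a) gives
$$\Big(\sum_j\big|\epsilon^{-1}G_j-\Phi(t_{(j)})\otimes\Psi_jZ\big|^2\Big)^{1/2}=O_P\Big(\sqrt{w\varphi}+\frac w\varphi\varphi^{1/\alpha}\Big)=o_P(\varphi^{1/\alpha}). \tag{5.3}$$

All coordinates of all the vectors $\Psi_jZ$ are independent and strictly stable, with a common scale of order $w^{1/\alpha}$. By symmetrization, each exceeds $y\ge w^{1/\alpha}$ in modulus with probability at least $cwy^{-\alpha}$.

Choose $k$ subintervals of $D$ whose lengths and mutual distances are at least $c\varphi$. For each subinterval and each coordinate, select the block in which that coordinate of $\Psi_jZ$ has the largest modulus. For fixed $\gamma>0$ and small $\eta$, this maximum exceeds $\gamma\varphi^{1/\alpha}$ with probability at least $1-\exp(-c\gamma^{-\alpha})$. By independence, the other coordinates in the selected block are $O_P(w^{1/\alpha})=o_P(\varphi^{1/\alpha})$. In particular, the $dk$ selected blocks are distinct with probability tending to one.

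Up to $o_P(\varphi^{1/\alpha})$, the selected vectors $\Phi(t_{(j)})\otimes\Psi_jZ$ are the rows of a direct sum of $d$ Vandermonde matrices with separated nodes, each row multiplied by one of the signed maxima. With (5.3), this shows that the least eigenvalue $\Lambda$ of $\sum G_jG_j^\top$ satisfies
$$\Lambda^{-1/2}=O_P(\epsilon^{-1}\varphi^{-1/\alpha}). \tag{5.4}$$

*Step 3: the residuals.* Let $\Theta_0$ be the Taylor polynomial of $\bar\Theta$ at $t^\circ$ of degree $k-1$, and let $\Theta_1=\bar\Theta-\Theta_0$. Both have bounded Hölder norms of order $s$, and $|\Theta_1|\le C\varphi^\rho$ on $D$. Write $\Theta_0(t)X_t=\Pi(\Phi(t)\otimes X_t)$. The first block of $\Pi$ is $\bar\Theta(t^\circ)$, which equals $\Theta(t^\circ)+O(r)$ by (3.2). From (5.1),
$$\Psi_j\tilde Y-\Pi G_j=a_j+\sigma\Psi_j\nu+R_j,$$
where
$$a_j=\Psi_j\big(\bar g-\Theta_0x+\epsilon\Theta_1\zeta_{t_{(j)}}\big),\qquad R_j=\epsilon\Psi_j\big(\Theta_1(\zeta-\zeta_{t_{(j)}})+\tilde e\big).$$
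By Lemma 3.1, (5.1) and (3.1),
$$\Big(\sum|R_j|^2\Big)^{1/2}=O_P(\epsilon\varphi^{\rho+1/\alpha}+\epsilon m^{-1/2})=O_P(v).$$

The vector $a_j$ is $\mathcal F_{t_{(j)}}$-measurable, and $|a_j|\le Cv(1+|\zeta_{t_{(j)}}|)$. Stopping when $|\zeta|$ exceeds a large constant and using Lemma 2.1(b), we get $\sum a_j\tilde G_j^\top=O_P(v\varphi^{1/\alpha})$. By Lemma 2.1(c) and (3.2),
$$\sigma\sum_j(\Psi_j\nu)\tilde G_j^\top=O_P\Big(\frac\sigma m\big(\sqrt m\,\varphi^{1/\alpha}+\varphi/\lambda\big)\Big)=O_P(v\varphi^{1/\alpha}).$$
Also $E|\sigma\Psi_j\nu|\le Cv$, so $w\sum_j|a_j+\sigma\Psi_j\nu|=O_P(v\varphi)$. With (5.2) these bounds give
$$\sum_j(a_j+\sigma\Psi_j\nu)G_j^\top=O_P(\epsilon v\varphi^{1/\alpha}).$$
Hence, by (5.4) and (3.1),
$$\hat\Pi-\Pi=O_P(\epsilon v\varphi^{1/\alpha})\Lambda^{-1}+O_P(v)\Lambda^{-1/2}=O_P(\varphi^\rho).\qquad∎$$

**Proof of Theorem 4.2:** Doubling $n$ adds observations and multiplies $\eta$ by a fixed factor less than one. So it suffices to treat $\eta\le\eta_0$, for a small constant $\eta_0$.

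*Step 1: a scalar equation.* In this proof $X$, $Z$ and $\mu$ are scalar. We consider
$$dX_t=(\theta(t)X_t+\mu(t)U_t)\,dt+\epsilon\,dZ_t,\qquad U=1+\epsilon W, \tag{5.5}$$
as the first coordinate of (1.1), with $\Theta_{11}=\theta$. In case (i), $W=0$ and $\mu$ is the first coordinate of the forcing. In case (ii), we relabel so that $x_{0,2}\ne0$, and take $\Theta_{12}=\mu/x_{0,2}$ and $W=Z^{(2)}/x_{0,2}$. All other entries are zero.

We disclose the whole path of $W$; the remaining coordinates carry no information. We condition on the event $E_0=\{\sup|W|\le1/2\}$. Its probability is positive (Bertoin (1996), Chapter VIII) and does not depend on $n$ or $\epsilon$.

*Step 2: two priors.* Choose $J$ with $\varphi\le w_J<2\varphi$, and a grid point $t_*$ such that $t^\circ$ lies in the middle half of $D=[t_*,t_*+w_J]$. Let $\chi(t)=\chi_0((t-t_*)/w_J)$, where $\chi_0\in C_c^\infty(0,1)$ equals one on $[1/4,3/4]$.

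Let $u_*$ and the $u_{jl}$ be independent, with a common $C^1$ density supported on $[-\kappa,\kappa]$ and of finite Fisher information. For $a\ge0$ define
$$g=ru_*\chi+g_u,\qquad x_t=X_0+\int_0^tg,\qquad \theta=ar\chi,\qquad \mu=g-\theta x.$$
Since $\|r\chi\|_\rho\le C$, Lemma 3.2 shows that these parameters belong to the class when $\kappa$ and $a$ are small. We fix such a $\kappa$, and compare a small $a>0$ with $a=0$. The corresponding values of $\theta(t^\circ)$ are $ar$ and $0$.

Put $\zeta=(X-x)/\epsilon$, so that $d\zeta=(\theta\zeta+\mu W)dt+dZ$. Put also
$$F=\frac{X/U-x}{\epsilon}=\frac{\zeta-xW}{U},\qquad f=\chi\,(F-F_{t_*}),$$
with $f=0$ outside $D$. The drift in (5.5) is $U(g+\epsilon\theta F)$. Define
$$u_*'=u_*+a\epsilon F_{t_*},\qquad u'_{jl}=u_{jl}+a\varphi^{-1/\alpha}2^{-js/2}\delta_{jl}(f),$$
and let $\tilde g$ be built from $u'$ as $g$ is built from $u$. By (3.1) and Lemma 3.2,
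$$\tilde g-g=a\epsilon r(\chi F_{t_*}+S_0f).$$
Thus the drift equals
$$U\big(\tilde g+a\epsilon r(f-S_0f)\big). \tag{5.6}$$

*Step 3: comparison of the mixtures.* We also disclose $u'$, and order the data as follows. First comes $W$. Then come the $X_{t_i}$ in order of time. Each $X_{t_i}$ is followed by the coefficients $u'$ whose basis functions start at $t_i$. Here $\chi$ starts at $t_*$, and $B_{jl}$ starts at $\max(t_{jl},0)$.

Under either hypothesis, the past of this sequence determines the corresponding unprimed coefficients. This follows by induction, because $x_{t_i}$ involves only basis functions that start before $t_i$, and $\delta_{jl}$ is causal. So the conditional law of each $u'$ is the prior law, translated by the amount displayed above.

Given the past, $\theta$, $\mu$ and $U$ are known on $[t_i,t_{i+1}]$. Solve (5.5) on this cell and compute the conditional mean from (5.6). The conditional law of $\Delta_iX$ is then that of
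$$\int_{t_i}^{t_{i+1}}U\tilde g\,dt+\epsilon h^{1/\alpha}(\varsigma_i\xi+y_i),\qquad y_i=arh^{-1/\alpha}\int_{t_i}^{t_{i+1}}U(f^\circ-S_0f)\,dt .$$
Here $\varsigma_i^\alpha=h^{-1}\int_{t_i}^{t_{i+1}}\exp(\alpha\int_t^{t_{i+1}}\theta)\,dt$, so $|\varsigma_i-1|\le Cah$. The function $f^\circ$ is the conditional mean of $f$. On a cell in $D$, $|f^\circ-f|$ is at most $C$ times the oscillation of $Z$ on that cell. Elsewhere $f^\circ=f=0$.

By (3.1), $r^2h^{1-2/\alpha}w=\varphi^{-2/\alpha}$. So the Cauchy–Schwarz inequality and Lemma 3.2 give
$$\sum y_i^2\le Ca^2\varphi^{-2/\alpha}\big(\operatorname{Osc}_{w_0}(f)^2+\operatorname{Osc}_h(Z;D)^2\big).$$
When $a=0$ there are no translations, $y_i=0$ and $\varsigma_i=1$. Note also that $\delta_{Jl}(f)=0$. By Lemma 2.2, the sum $\Xi$ of Lemma 3.3 satisfies
$$\Xi^{1/2}\le C\sqrt a+Ca|F_{t_*}|+Ca\varphi^{-1/\alpha}\Big(\operatorname{Osc}_h(Z;D)+\sum_{j<J}2^{-js/2}\operatorname{Osc}_{w_j}(f)\Big).$$
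On $E_0$ we have $\zeta^*\le C(1+\sup|Z|)$, and for every $\ell$,
$$\operatorname{Osc}_\ell(f)\le C\big(\operatorname{Osc}_\ell(F;D)+\operatorname{Osc}_{w_J}(F;D)\big),$$
$$\operatorname{Osc}_\ell(F;D)\le C(1+\zeta^*)\big(\operatorname{Osc}_\ell(Z;D)+\operatorname{Osc}_\ell(W;D)+\varphi\big).$$
The weights $2^{-js/2}$ are summable. So Lemma 2.1(a) shows that $\Xi/a$ is tight, uniformly in $n$, $\epsilon$ and small $a$, and this remains true given $E_0$.

By Lemma 3.3, there is a fixed $a>0$ for which the two mixtures, given $E_0$, are within $1/2$ in total variation. Under one of them, $T_{11}$ misses $\theta(t^\circ)$ by at least $ar/2$ with unconditional probability at least $P(E_0)/4$. ∎

**Proof of Theorem 4.3:** The first claim follows from Theorems 4.1 and 4.2. For fixed $\epsilon$, the uniformity in Theorem 4.1 and the Borel–Cantelli lemma give a subsequence of $n$, free of the parameter, along which $\hat\Theta(t)\to\Theta(t)$ almost surely for all rational $t\in(0,1)$. The continuity of $\Theta$ completes the proof. ∎

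## 6. Estimation of a Constant Multiplier: the Exact Risk

Let $d=1$, let $\epsilon$ be fixed, and let $s\ge1$ be an integer. Let $\mathcal W$ be the class of constants $\Theta\equiv\theta\in[-L,L]$ and forcings $\mu$ in the Sobolev ball
$$\int_0^1\big(\mu^2+(\mu^{(s)})^2\big)\le R^2.$$
On this ball the derivatives of order less than $s$ are uniformly bounded, and $\|\mu'\|_{L^2}\le C$. We keep the scales $\sigma,w,v,m$, which are now of the order of fixed powers of $n$, with $\sigma\to\infty$.

The information about $\theta$ is random, so we normalize the loss by $Q_n=\sum_i(\Delta_iX)^2$. Put
$$\mathcal R_n(K)=\inf_{\hat\theta}\sup_{\mathcal W}E\min\{K,\ Q_nv^{-2}(\hat\theta-\theta)^2\},$$
$$\omega_0=\Big(\frac{\pi s(2s+1)IR^2}{s+1}\Big)^{1/(2s+1)},\qquad C_*=\frac{\pi s\,\omega_0}{(s+1)I}.$$
We bound $\mathcal R_n(K)$ from both sides and state the outcome as Theorem 6.1. We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$ for functions $f$. Let $Q>0$ be the sum of the squared jumps of $\epsilon Z$ on $[0,1]$. For $\tau>0$, let $y_1,\dots,y_{\mathcal N}$ be the jumps of $\epsilon(Z-Z^\tau)$, let $T_1,\dots,T_{\mathcal N}$ be their times, and put $Q_\tau=\sum y_\iota^2$.

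### The upper bound

*Step 1: the kernel.* Consider
$$\hat\Gamma_*(\omega)=-i\frac{\pi s}{s+1}\,\mathrm{sgn}(\omega)\min\{|\omega/\omega_0|^s,|\omega_0/\omega|\}.$$
Direct integration gives
$$\frac1{2\pi}\int\frac{i\hat\Gamma_*(\omega)}{\omega}d\omega=1,\qquad R^2\sup_\omega\frac{|\hat\Gamma_*(\omega)|^2}{\omega^{2s}}+\frac1{2\pi I}\int|\hat\Gamma_*|^2=C_*.$$
Approximate $\hat\Gamma_*$ by odd imaginary functions in $C_c^\infty(R\setminus\{0\})$ of no larger modulus. For these, the first expression equals $\int_0^\infty\Gamma$, and $\Gamma$ is the $(s+1)$-th derivative of a Schwartz function. Truncate that Schwartz function smoothly and renormalize. Also approximate $-p'/(Ip)$ in $L^2(p)$ by a function in $C_c^\infty$, and then centre and renormalize it.

Given $\gamma>0$, we obtain in this way a kernel $\Gamma=\Gamma_0^{(s+1)}$ with $\Gamma_0\in C_c^\infty$, and a new bounded function $\psi$ with bounded derivatives, such that
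$$\int_0^\infty\Gamma=1,\qquad E\psi(\xi)=0,\qquad E\psi'(\xi)=1,$$
$$R^2\sup_\omega|\hat\Gamma(\omega)|^2\omega^{-2s}+E\psi(\xi)^2\int\Gamma^2\le C_*+\gamma. \tag{6.1}$$

We identify sequences with step functions on the grid. Put
$$\mathcal Ky(t)=\frac1w\int\Gamma\Big(\frac{u-t}w\Big)y(u)\,du$$
on those grid cells for which this involves only values of $y$ in $[0,1]$, and put $\mathcal Ky=0$ on the others. Let $\mathcal K_ly$ be the average of $\mathcal Ky$ over cell $l$, and define
$$\mathcal B(x,y)=\sum_l\Delta_lx\;\mathcal K_ly.$$
Then
$$|\mathcal B(x,y)|\le C\operatorname{Osc}_w(x)\min\{\operatorname{Osc}_w(y),\ w^{-1/2}\|y\|_{L^2}\}. \tag{6.2}$$
To see this, group $m$ consecutive indices $l$ and sum by parts in $l$. The group then integrates $y$ against a function of integral zero, supported in an interval of length $Cw$ and bounded by $C/w$ times the oscillation of $x$ over the group. Apply the Cauchy–Schwarz inequality over the groups.

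In $\mathcal B(X,X)$ the second argument is the observed sequence. For the step function $x=\epsilon(Z-Z^\tau)$ we have $\mathcal B(x,x)\to Q_\tau$, because $\int_0^\infty\Gamma=1$. By Lemma 2.1(a),
$$\operatorname{Osc}_w(X-x)=O_P(\tau^{1-\alpha/2})+o_P(1).$$
So (6.2) gives $\mathcal B(X,X)=Q+o_P(1)$. The same splitting gives $Q_n=Q+o_P(1)$.

*Step 2: the estimator.* For $|\theta_0|\le L$ put
$$T(\theta_0)=\theta_0+\frac{\mathcal B(X,\tilde Y)}{\mathcal B(X,X)},\qquad \tilde Y_i=\sigma\psi\Big(\frac{Y_i-\theta_0X_{t_i}}\sigma\Big).$$
Suppose first that $\theta_0$ is deterministic. Let $\vartheta=\theta-\theta_0$, $z_i=\mu(t_i)+\vartheta X_{t_i}$ and $N(z)=\sigma E\psi(\xi+z/\sigma)$. Then $N'(z)=1+O(|z|/\sigma)$, and $N^{(j)}=O(1/\sigma)$ for $j\ge2$. As in (3.3),
$$\tilde Y_i=N(z_i)+\sigma\psi(\xi_i)+\sigma\nu_i+e_i,\qquad \sum e_i^2=O_P(1),$$
where the $\nu_i$ are martingale differences bounded by $C|z_i|/\sigma$.

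By (6.2), the $e_i$ contribute $O_P(m^{-1/2})=o_P(v)$ to $\mathcal B(X,\tilde Y)$. After stopping $X$ at a large level, the $\sigma\nu_i$ contribute $O_P(v/\sigma)$. For this we use Lemma 2.1(c) for the part $\epsilon Z$ of $X$, and $E|\mathcal K_l(\sigma\nu)|\le Cv/\sigma$ for the drift. Next,
$$N(z_i)-N(\mu(t_i))-\vartheta X_{t_i}=\vartheta X_{t_i}\int_0^1\big(N'(\mu(t_i)+u\vartheta X_{t_i})-1\big)du .$$
The seminorm $\operatorname{Osc}_w$ of this sequence is $O_P(|\vartheta|/\sigma)$. Finally, the sequence $N(\mu(t_i))$ is within $Ch$ of the function $N\circ\mu$ in $L^2$. Applying (6.2) again, we obtain
$$T(\theta_0)-\theta=v\,\frac{\sum_lH_l\Delta_lX}{\mathcal B(X,X)}+O_P(|\theta-\theta_0|/\sigma)+o_P(v). \tag{6.3}$$
Here the $H_l$ are the cell averages of
$$H=H^{\rm b}+H^{\rm v},\qquad H^{\rm b}=v^{-1}\mathcal K(N\circ\mu),\qquad H^{\rm v}=v^{-1}\sigma\mathcal K(\psi(\xi)).$$
The leading term in (6.3) does not depend on $\theta_0$, and Step 3 shows that it is $O_P(v)$.

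Put $\delta_j=\max(v,\sigma^{-j})$ and $\theta^{(0)}=0$. Let $\theta^{(j)}$ be the multiple of $\delta_j$ in $[-L,L]$ nearest to $T(\theta^{(j-1)})$. Suppose that $\theta^{(j-1)}-\theta=O_P(\delta_{j-1})$. With probability close to one, $\theta^{(j-1)}$ then lies in a deterministic set of bounded size. So (6.3) applies to it, and $\theta^{(j)}-\theta=O_P(\delta_j)$. After a fixed number $j$ of steps, $\delta_j=v$ for large $n$. The estimator $\hat\theta=T(\theta^{(j)})$ satisfies (6.3) with remainder $o_P(v)$.

*Step 3: the risk.* By the chain rule, $\|(N\circ\mu)^{(s)}\|_{L^2}\le R+o(1)$. Integrating by parts $s$ times on the retained cells gives
$$H^{\rm b}(t)=\frac{(-1)^s}w\int\Gamma_0'\Big(\frac{u-t}w\Big)(N\circ\mu)^{(s)}(u)\,du.$$
So $\|H^{\rm b}\|_{L^2}\le(R+o(1))\sup|\hat\Gamma(\omega)||\omega|^{-s}$, and the integral of $H^{\rm b}$ over any interval is $O(\sqrt w)$. The process $H^{\rm v}$ is centred and has dependence range $Cw$. By (3.1), its variance is at most $E\psi(\xi)^2\int\Gamma^2$. Hence, by (6.1),
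$$E\int_0^1H^2\le C_*+\gamma+o(1),\qquad E\Big(\int_DH\Big)^2\le Cw\quad\text{for all intervals }D. \tag{6.4}$$
These bounds persist when $H$ is replaced by its cell averages, and we now make this replacement.

Split $X$ into an absolutely continuous part, the part $\epsilon M^\tau$, and the large jumps. The derivative of the first part is $\mu+\theta X$ plus a constant. In $L^2$ it is within $\sqrt\ell\,O_P(1)$ of a step function of fixed mesh $\ell$. By (6.4), this part contributes $o_P(1)$ to $\sum H_l\Delta_lX$. The second part contributes at most $C\tau^{1-\alpha/2}+o(1)$ in mean, by (2.1) for $H^{\rm b}$ and by Lemma 2.1(c) for $H^{\rm v}$.

The third part contributes $\sum y_\iota H(T_\iota)$. Let $H^\circ$ be $H$ computed from $Z^\tau$ in place of $Z$. Then $\sup|H-H^\circ|\le C\mathcal Nm^{-1/2}$, and $H^\circ$ is independent of the large jumps. Given their number and sizes, the times of these jumps, listed in random order, are independent and uniform. Therefore, with $0/0=0$,
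$$E\frac{(\sum y_\iota H^\circ(T_\iota))^2}{Q_\tau}\le E\int(H^\circ)^2+E\mathcal N\cdot E\Big(\int H^\circ\Big)^2\le C_*+\gamma+o(1).$$
We have $Q\ge Q_\tau$, and the function $\min(K,z^2)$ is bounded and uniformly continuous. Letting $n\to\infty$, then $\tau\to0$, then $\gamma\to0$, we get
$$\limsup_n\mathcal R_n(K)\le C_*\qquad\text{for every }K. \tag{6.5}$$

### The lower bound

*Step 1: the prior.* The spectrum $\Sigma(\omega)=I^{-1}((\omega_0/|\omega|)^{s+1}-1)_+$ satisfies
$$\frac1{2\pi}\int\omega^{2s}\Sigma(\omega)\,d\omega=R^2,\qquad \frac1{2\pi}\int\frac{d\omega}{\omega^2(\Sigma(\omega)+1/I)}=\frac1{C_*}.$$
Fix $0<\gamma<1/4$ and put $\Lambda_\gamma=(1-2\gamma)^{-2}/C_*$. Let $z$ be the distribution function of the symmetric triangular law on $[-\ell_0,\ell_0]$, where $\ell_0$ will be chosen in terms of $\gamma$. The function $\chi=1_{[0,\infty)}-z$ has compact support. Since the triangular characteristic function takes values in $[0,1]$, we have $|\hat\chi(\omega)|\le1/|\omega|$.

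Take real functions $\phi\in C_c^\infty$ such that $|\omega|^s\hat\phi$ converges to $(1-3\gamma/2)|\omega|^s\sqrt\Sigma$ in $L^2$ and almost everywhere. By dominated convergence, one of them satisfies
$$\|\phi^{(s)}\|_{L^2}<(1-\gamma)R,\qquad \frac1{2\pi}\int\frac{|\hat\chi|^2}{|\hat\phi|^2+1/I}<\Lambda_\gamma.$$
By Plancherel's theorem, the last integral is the infimum of $\int b^2+I\int(\chi-\phi*b)^2$ over $b\in L^2$. Choose $b\in C_c^\infty$ close to the infimum and pass to Riemann sums. We obtain $\ell>0$ such that, for every $x\in R$,
$$\ell\sum_kb(k\ell-x)^2+I\int\Big(\chi(t-x)-\ell\sum_kb(k\ell-x)\phi(t-k\ell)\Big)^2dt\le\Lambda_\gamma. \tag{6.6}$$

Use Lemma 3.2 with $t_*=0$ and $1/2<w_J\le1$, and let
$$\theta=av,\qquad \mu(t)=v\sqrt\ell\sum_ku_k\phi(t/w-k\ell)+g_u(t).$$
The finitely many coefficients involved are independent and have compactly supported $C^1$ densities:

- $a$ has density $a_0^{-1}\cos^2(\pi a/2a_0)$ on $[-a_0,a_0]$, with Fisher information $\pi^2/a_0^2$.
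- The $u_k$ share a centred law with variance at most one and Fisher information at most $1+\gamma$.
- The $u_{jl}$ are as in Section 5, with $\kappa=\kappa(\gamma)$ so small that $\|g_u^{(s)}\|_{L^2}\le\gamma R/2$.

Then $\sup|\mu|\to0$. By the law of large numbers for bounded variables of finite dependence range, the $s$-th derivative of the first sum has $L^2$ norm at most $\|\phi^{(s)}\|_{L^2}+o_P(1)$. So the prior mass of $\mathcal W$ tends to one. As the loss is bounded, it suffices to bound the Bayes risk.

We may replace the observations by those of the scheme
$$\Delta_iX=\int_{t_i}^{t_{i+1}}\mu\,dt+h\theta X_{t_i}+\epsilon\Delta_iZ. \tag{6.7}$$
Indeed, the exact transition differs from this one by a shift of at most $C|\theta|h^2(1+|X_{t_i}|)$ and a scale factor $1+O(|\theta|h)$. Since $|\theta|\le a_0v\to0$, Lemmas 2.2 and 3.3 show that the total variation distance tends to zero. In (6.7) we still have $Q_n=Q+o_P(1)$.

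*Step 2: a van Trees inequality in a causal direction.* Condition on the large jumps, and round their times $T_\iota$ up to the grid. In this step, expectations are conditional. Extend $X$ to a right continuous step function, constant outside $[0,1]$. Put
$$f(t)=X_t-\sum_\iota y_\iota\chi\Big(\frac{t-T_\iota}w\Big),\qquad b_k=\sqrt\ell\sum_\iota y_\iota b(k\ell-T_\iota/w),$$
$$\mathcal D=\frac\partial{\partial a}-\sum_kb_k\frac\partial{\partial u_k}-\sum_{j,l}2^{-js/2}\delta_{jl}(f)\frac\partial{\partial u_{jl}}.$$
Let $\mathbf p$ be the joint density of the coefficients and the data. Let $\hat a$ be $\hat\theta/v$ projected onto $[-a_0,a_0]$; the projection does not increase the loss. For fixed data, $\mathcal D$ has constant coefficients. Integration by parts therefore gives $E[(\hat a-a)\mathcal D\log\mathbf p]=1$, and so
$$E(\hat a-a)^2\ge1/\mathcal I_n,\qquad \mathcal I_n=E(\mathcal D\log\mathbf p)^2. \tag{6.8}$$

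Applied to the drift in (6.7), $\mathcal D$ gives $v\int_{t_i}^{t_{i+1}}\mathcal E$, where
$$\mathcal E(t)=(f-S_0f)(t)+\sum_\iota y_\iota\chi\Big(\frac{t-T_\iota}w\Big)-\sqrt\ell\sum_kb_k\phi(t/w-k\ell).$$
List first $a$ and the $u_k$, and then the $u_{jl}$ and the increments of $Z^\tau$ in order of time, as in Section 5. By the causality in Lemma 3.2, each score in $\mathcal D\log\mathbf p$ is multiplied by a function of earlier variables. The terms are therefore orthogonal. Using $v^2/(\sigma^2h)=1/w$, we obtain
$$\mathcal I_n\le\frac{\pi^2}{a_0^2}+(1+\gamma)\sum_kb_k^2+C_\gamma\sum_{j,l}2^{-js}E\delta_{jl}(f)^2+\frac{I_n}wE\int_0^1\mathcal E^2.$$
Here and below, $C_\gamma$ does not depend on $\ell_0$, $\tau$ or $a_0$.

By Gronwall's lemma, $E\sup X^2$ is bounded in $n$, so the level $j=J$ is negligible. For large $n$, the terms belonging to different jumps have disjoint supports. Apply $(x+y)^2\le(1+\gamma)x^2+(1+1/\gamma)y^2$, together with (6.6) and Lemmas 2.2 and 3.2. This gives
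$$\limsup_n\mathcal I_n\le\frac{\pi^2}{a_0^2}+(1+\gamma)\Lambda_\gamma Q_\tau+C_\gamma\limsup_n\sum_{j<J}2^{-js}E\operatorname{Osc}_{w_j}(f)^2.$$

The function $f$ is the sum of three parts: the sampled process $\epsilon M^\tau$, a sampled Lipschitz function whose Lipschitz constant is bounded in mean square, and $\sum y_\iota z((\cdot-T_\iota)/w)$. Hence $E\operatorname{Osc}_{w_j}(f)^2$ is bounded in $j$ and $n$. For fixed $j$,
$$\limsup_nE\operatorname{Osc}_{w_j}(f)^2\le C\tau^{2-\alpha}+CQ_\tau\min(1,2^j/\ell_0).$$
Use dominated convergence in $j$, and choose $\ell_0$ large in terms of $\gamma$. Then
$$\limsup_n\mathcal I_n\le\frac{\pi^2}{a_0^2}+C_\gamma\tau^{2-\alpha}+\big((1+\gamma)\Lambda_\gamma+\gamma\big)Q_\tau. \tag{6.9}$$

*Step 3: removal of the conditioning.* We have $Q_n\ge Q_\tau-o_P(1)$ and $(\hat a-a)^2\le4a_0^2$. So (6.8), (6.9) and Fatou's lemma yield
$$\liminf_n\mathcal R_n(K)\ge E\left[\frac{Q_\tau\,1\{4a_0^2Q_\tau\le K\}}{\pi^2a_0^{-2}+C_\gamma\tau^{2-\alpha}+((1+\gamma)\Lambda_\gamma+\gamma)Q_\tau}\right].$$
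Let $K\to\infty$, $a_0\to\infty$, $\tau\to0$ and $\gamma\to0$, in this order. Since $Q_\tau\uparrow Q>0$, the right side tends to $C_*$. Together with (6.5), this proves the following result.

**Theorem 6.1:** *Let $d=1$, let $\epsilon$ be fixed, let $s\ge1$ be an integer, and let $v=(\epsilon n^{1/2-1/\alpha})^{2s/(2s+1)}$. Then*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\mathcal R_n(K)=\lim_{K\to\infty}\limsup_{n\to\infty}\mathcal R_n(K)=\big((2s+1)R^2\big)^{\frac1{2s+1}}\Big(\frac{\pi s}{(s+1)I}\Big)^{\frac{2s}{2s+1}},$$
*where $I$ is the Fisher information for location of $S_\alpha(1,\beta,0)$.*
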